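# Minimax estimation of couplings and mutation energies in the double sparse Potts model with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potts models fitted to protein alignments are widely used to predict mutation effects. Dai et al. (2025) studied models with $d$ sites and $K+1$ states in which each site has at most $s$ nonzero couplings, spread over at most $s_g$ partners. They obtained the rate of double sparse linear regression times a model-dependent factor, and left its optimality open. For uniformly bounded local fields and above an explicit sample size, we show that the minimax squared error for the couplings at a site is of order
$$\frac{K^2}{n}\Big\{s\log\frac{eK^2s_g}{s}+\nu\log\frac{ed}{s_g}\Big\},$$
except for a possible factor $\log K$ when $K^2/2<s<K^2$. The coefficient $\nu$ is explicit. It moves from $s_g$ to $\min(s,Ks_g)$ as $s$ approaches $K$, and to $s$ as $s$ approaches $K^2$, after which group sparsity brings no gain. Our estimators are built from convex programs, need no eigenvalue condition, and require only $n\ge(K+1)^2\log\{d(K+1)\}$ sequences. On this class the earlier squared error bound for the couplings improves by a factor of order at least $K^3$. We also give an adaptive estimator and bounds for the estimated mutation energies.

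## 1 Introduction

A common way to predict the effect of a protein mutation is to fit a Potts model to a multiple sequence alignment and compare the energies of the mutant and the wild type (Hopf et al., 2017). With $K$ mutant states per site, each pair of sites carries $K^2$ couplings. Since $K=20$ for proteins, powers of $K$ in an error bound matter at least as much as the logarithm of the number $d$ of sites.

Dai et al. (2025) modeled the couplings as *double sparse*: each site interacts with at most $s_g$ others, through at most $s$ nonzero couplings in total. Their Theorem 3.1 bounds the squared $\ell_2$ error of a node-wise sparse group Lasso, with high probability, by a multiple of
$$\frac{R_K^2}{n}\Big\{s^\circ\log\frac{eK^2s_g^\circ}{s^\circ}+s_g^\circ\log\frac{ed}{s_g^\circ}\Big\},\qquad R_K=\frac{\sigma}{c_\lambda c_*^2},\tag{1}$$
provided $s^\circ\ll c_*^2\sqrt{n/\log(dK)}$. Here $s^\circ=s+K$, $s_g^\circ=s_g+1$, and $\sigma^2$ is the largest conditional variance of a state indicator. The constants $c_*$ and $c_\lambda$ are lower bounds on the conditional probabilities and on the eigenvalues of the second moment matrix $\Sigma$ of the design, intercept included. Those authors note that no lower bound is known, so that (1) may not describe the true difficulty of the problem. This paper addresses that question.

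### 1.1 Related works on rates for high-dimensional Potts models

Node-wise regression for Ising models was analyzed by Ravikumar et al. (2010), and Vuffray et al. (2016) avoided incoherence conditions by interaction screening. For general alphabets and bounded width, Wu et al. (2019), improving on Klivans and Meka (2017), reach entrywise accuracy $\epsilon$ from order $K^4\epsilon^{-4}\log(dK)$ samples. Vuffray et al. (2020) treat general norms, also with $\epsilon^{-4}$ dependence. More recently, Kumar and Deb (2026) obtained Kullback–Leibler rates that are nearly optimal in the alphabet size, with polynomial dependence on $d$. These results do not exploit sparsity within a block.

For linear regression, the double sparse minimax rate is known from Cai et al. (2022) and Li et al. (2023), the latter building on Bellec et al. (2018). For multinomial regression with sub-Gaussian covariates, Tian et al. (2023) give upper and lower $\ell_2$ bounds with factors $K^{5/2}$ and $K$. In protein applications it is well understood that the couplings depend on the identifiability constraint, or *gauge* (Ekeberg et al., 2013). We know of no earlier result showing how the gauge affects the double sparse minimax rate.

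### 1.2 Our contributions

We determine the minimax $\ell_1$ and $\ell_2$ rates for the couplings, in the wild-type gauge of Dai et al. (2025), with $K$ allowed to grow. The rates are sharp up to constants unless $K^2/2<s<K^2$, where a factor of at most order $\log K$ remains. In linear regression the cost of locating the active groups is $s_g\log(ed/s_g)$. In the Potts model it is $\nu\log(ed/s_g)$, where $\nu$ has the following order.

| Sparsity | $s\le K/2$ | $K\le s\le K^2/2$ | $s\ge K^2$ |
|---|---|---|---|
| Order of $\nu$ | $s_g$ | $\min(s,Ks_g)$ | $s$ |

Hence no factor depending only on $K$ converts the linear model rate into the Potts rate.

Our upper bounds use new estimators. They need no eigenvalue condition and no relation between sparsity and sample size. One hypothesis is stronger than in Dai et al. (2025): we bound the local fields on all sequences, whereas they bound them on the observed sequences with high probability.

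Section 2 constructs the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Potts model and mutation energies

Let $d\ge2$, $q=K+1\ge2$ and $[K]_0=\{0,\dots,K\}$, with $0$ the wild type. We observe $n$ independent copies of $X\in[K]_0^d$, where
$$P(X=x)\propto\exp\Big\{\sum_j\theta_{jx_j}+\sum_{j<r}\gamma_{jr}(x_j,x_r)\Big\}.$$
Here $\gamma_{rj}=\gamma_{jr}^{\mathrm T}$ and $\theta_{j0}=\gamma_{jr}(0,l)=\gamma_{jr}(k,0)=0$. The energy change from mutating site $j$ of the wild-type sequence to $k$ is then $\Delta E_{j,k}=\theta_{jk}$. Write $\theta_j=(\theta_{jk})_k$ and $\gamma_j=(\gamma_{jr})_{r\ne j}$. Norms of matrices are entrywise.

The local fields are $\zeta_{jk}(x)=\theta_{jk}+\sum_{r\ne j}\gamma_{jr}(k,x_r)$. Let $X^{jr}$ be $X$ with sites $j$ and $r$ reset to $0$. With normalizers $Z_j$ and $Z_{jr}$ that depend on the conditioning variables,
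$$P(X_j=k\mid X_{-j})=\frac{e^{\zeta_{jk}(X)}}{Z_j},\qquad P(X_j=k,X_r=l\mid X_{-jr})=\frac{e^{\zeta_{jk}(X^{jr})+\zeta_{rl}(X^{jr})+\gamma_{jr}(k,l)}}{Z_{jr}}.\tag{2}$$

A $q\times q$ matrix $W$ is brought into the wild-type gauge by
$$\mathcal GW(k,l)=W(k,l)-W(k,0)-W(0,l)+W(0,0).$$
This map removes row and column effects and fixes each $\gamma_{jr}$.

### 2.2 Node-wise regression and reweighted pair tables

Assume for simplicity that $3$ divides $n$. Split the sample into three equal parts, with empirical averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $C_0$ be a known bound on the local fields, and let $\mathrm{cl}_a$ denote projection onto $[-a,a]$, with $\log0=-\infty$. Put
$$\tau=q/\sqrt n,\qquad L=\log(dq),\qquad u=\max\{0,\log(d/\sqrt n)\},\qquad b=\sqrt{1+u/q}.$$

Let $\mathcal F_j$ be the convex set of additive functions $f(x)=f_0+\sum_{r\ne j}f_r(x_r)$ with $\max_x|f(x)|\le C_0$. As in Wu et al. (2019), we regress one state against another. Set $\hat\zeta_{j0}=0$ and, for $k\ge1$,
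$$\hat\zeta_{jk}\in\arg\min_{f\in\mathcal F_j}\mathbb P_1\varrho_f,\qquad\varrho_f=\mathbf 1\{X_j\in\{0,k\}\}\log(1+e^{f(X)})-\mathbf 1\{X_j=k\}f(X).\tag{3}$$
These fits serve only to remove the influence of the other sites from each pair table:
$$\begin{gathered}N_{jr}(k,l)=\mathbb P_2\Big[\mathbf 1\{X_j=k,X_r=l\}\,e^{-\hat\zeta_{jk}(X^{jr})-\hat\zeta_{rl}(X^{jr})}\Big],\\ T_{jr}=\mathrm{cl}_{6C_0}\log(q^2N_{jr}),\qquad Y_{jr}=\mathcal GT_{jr},\end{gathered}\tag{4}$$
where the logarithm and projection act entrywise. The weights are those of interaction screening. They make the bias of $Y_{jr}$ a product of two regression errors, an idea that comes from doubly robust estimation of odds ratios (Tchetgen Tchetgen et al., 2010).

### 2.3 Parameter estimation

Let $\mathcal W$ be the set of $q\times q$ matrices $W$ such that, for every set $S$ of $i$ cells with $1\le i\le q$,
$$\|W_S\|_2^2\le A\tau^2\{i\log(eq)+L\},\tag{5}$$
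$$\|W_S\|_2^2\le A\tau^2\{i\log(eq/i)+L\}\quad\text{if $S$ lies in one row or one column.}\tag{6}$$
This set is convex and symmetric, and membership can be checked by sorting. In the spirit of the Dantzig selector (Candès and Tao, 2007), define
$$\hat\gamma_{jr}\in\arg\min\{\|\Gamma\|_1:\ Y_{jr}-\Gamma\in\mathcal G(\mathcal W)\}.\tag{7}$$
The program is always feasible and does not involve $(s,s_g)$. The single-site effects are estimated by
$$\hat\theta_{jk}=\mathrm{cl}_{4C_0}\log(qM_{jk})-\mathrm{cl}_{4C_0}\log(qM_{j0}),\qquad M_{jk}=\mathbb P_3\Big[\mathbf 1\{X_j=k\}e^{-\mathrm{cl}_{2C_0}\sum_{r\ne j}\hat\gamma_{jr}(k,X_r)}\Big].\tag{8}$$

When $(s,s_g)$ is known, we also use entrywise soft thresholding, $\mathrm S_\lambda(y)=\mathrm{sign}(y)(|y|-\lambda)_+$, with $\lambda=A'\tau(\sqrt\ell+b)$:
$$\check\gamma_{jr}=\begin{cases}\mathbf 1\{\hat\gamma_{jr}\ne0\}\,\mathrm S_\lambda(Y_{jr}),\quad\ell=\log(eK^2s_g/s),&\text{if }s<K^2,\\ \mathrm S_\lambda(Y_{jr}),\quad\ell=\log(eK^2d/s),&\text{if }s\ge K^2.\end{cases}\tag{9}$$

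> **Algorithm 1.** Estimation of the Potts model.
> 1. On the first subsample, solve (3) for all $j,k$.
> 2. On the second, compute (4) and (7) for all $j<r$, and also (9) if $(s,s_g)$ is given. Transpose to obtain the blocks with $j>r$.
> 3. On the third, compute (8).

## 3 Theoretical Guarantees

### 3.1 Preliminaries and assumptions

**Assumption 1.** $|\zeta_{jk}(x)|\le C_0$ for all $j$, $k$ and $x$.

This is Assumption 2 of Dai et al. (2025) with failure probability zero. Up to the value of the constant, it is the bounded width condition of Klivans and Meka (2017). It does not require weak dependence between sites.

Throughout, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $C_0>0$. The tuning constants $A$ and $A'$ are sufficiently large functions of $C_0$.

For integers $1\le s_g\le d-1$ and $s_g\le s\le K^2s_g$, let $\mathcal P(s,s_g)$ be the set of models satisfying Assumption 1 in which every $\gamma_j$ has at most $s$ nonzero entries and at most $s_g$ nonzero blocks. Define
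$$H=s\log\frac{eK^2s_g}{s},\qquad D=\log\frac{ed}{s_g},\qquad\nu=\begin{cases}s_g+\dfrac{s}{q-s},&s<K,\\[2mm]\min(s,Ks_g)+\dfrac{qs}{q^2-s},&K\le s<K^2,\\[2mm]s,&s\ge K^2.\end{cases}$$
Set $\Psi=H+\nu D$. Let $\Psi^+=\Psi+s\log\{q^2/(q^2-s)\}$ if $s<K^2$, and $\Psi^+=\Psi$ otherwise. Since $\Psi\ge s$, we have $\Psi^+\le2\Psi$ unless $K^2/2<s<K^2$, and $\Psi^+\le\Psi\log(eq)$ in all cases.

### 3.2 Guarantees on estimated couplings

**Theorem 3.1.** *Fix a site $j$ and $p\in\{1,2\}$.*

*(i) If $n\ge q^2L$, the estimator (9) satisfies*
$$\sup_{\mathcal P(s,s_g)}\mathbb E\|\check\gamma_j-\gamma_j\|_p^p\le Cs^{1-p/2}\Big(\frac{q^2\Psi^+}{n}\Big)^{p/2}.$$

*(ii) If $n\ge Cq^2s_g^2L$, every estimator $\tilde\gamma_j$ satisfies*
$$\sup_{\mathcal P(s,s_g)}P\Big\{\|\tilde\gamma_j-\gamma_j\|_p^p\ge cs^{1-p/2}\Big(\frac{q^2\Psi}{n}\Big)^{p/2}\Big\}\ge\frac18.$$

The two transitions in $\nu$ come from the gauge. The map $\mathcal G$ sends a single cell $(k,0)$ to a row of $K$ equal couplings, and the cell $(0,0)$ to a block of $K^2$ equal couplings. Once the sparsity budget admits such a pattern, locating it among $d$ sites is as hard as locating one cell, while missing it costs $K$ or $K^2$ times as much.

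For example, take $s_g=1$ and $\log d\asymp K^2$. The ratio of $\Psi$ to the linear model complexity $H+s_gD$ has order $1$, $K$ and $K^2$ at $s=1$, $K$ and $K^2$, respectively. For $s\ge K^2$ we get $\Psi\asymp s\log(edK^2/s)$, which does not involve $s_g$.

To compare with (1), note that $c_*\le1/q$ and that Assumption 1 gives $\sigma^2\gtrsim1/q$. Testing $\Sigma$ on the coefficients of $1-\sum_{l\ge1}\mathbf 1\{X_r=l\}$ gives $c_\lambda\le P(X_r=0)/q\lesssim q^{-2}$. So (1) is at least of order $q^7(H+s_gD)/n$. Since $\nu\le2s\le2K^2s_g$, the bound in (i) is smaller by a factor of order at least $q^3$, and at least $q^5$ when $s\le K/2$.

The sample size condition for (1) forces $n\gg q^4(s+K)^2\log(dK)$, which implies both conditions of Theorem 3.1. Part (ii) with $s=s_g=1$ also shows that uniform consistency requires $n/(q^2L)\to\infty$.

The next result needs no knowledge of sparsity. Let $m_{jr}$ be the number of nonzero entries of $\gamma_{jr}$, and put
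$$\Phi_j=\sum_{r:\,m_{jr}>0}\Big\{m_{jr}\log\frac{eq^2}{m_{jr}}+\kappa(m_{jr})L\Big\},\qquad\kappa(m)=\begin{cases}1,&m\le q/12,\\q,&q/12<m\le q^2/4,\\q^2,&m>q^2/4.\end{cases}$$

**Theorem 3.2.** *Suppose Assumption 1 holds and $n\ge q^2L$. With probability at least $1-2(dq)^{-10}$, the estimator (7) has $\hat\gamma_{jr}=0$ whenever $\gamma_{jr}=0$, and for all $j$,*
$$\|\hat\gamma_j-\gamma_j\|_2^2\le C\frac{q^2\Phi_j}{n},\qquad\|\hat\gamma_j-\gamma_j\|_1\le2\|\gamma_j\|_0^{1/2}\|\hat\gamma_j-\gamma_j\|_2.$$
*On $\mathcal P(s,s_g)$, we have $\Phi_j\lesssim\Psi$ if $s\le q/12$ or $K\le s\le q^2/4$. For $\epsilon\in(0,1)$, we have $\Phi_j\lesssim\Psi/\epsilon$ if $K^2\le s\le(dK^2)^{1-\epsilon}$.*

One estimator therefore attains the minimax rate on these three ranges simultaneously.

### 3.3 Guarantees on estimated energy for mutation fitness

The error of $\hat\theta_j$ is the error in the energy changes $\Delta E_{j,k}$ at site $j$.

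**Corollary 3.3.** *Let $n\ge q^2L$. For every model in $\mathcal P(s,s_g)$, with probability at least $1-3(dq)^{-10}$, the conclusions of Theorem 3.2 hold and, for all $j$,*
$$\|\hat\theta_j-\theta_j\|_2^2\lesssim\frac{q^2}{n}\Big\{L+\frac{\min(s,Ks_g)}{q^2}\,\Phi_j\Big\}.$$

Note that $L\lesssim\Psi$. If $s\le K^2$ or $s_g\le K$, then on the ranges in Theorem 3.2 the joint loss $\|\hat\theta_j-\theta_j\|_2^2+\|\hat\gamma_j-\gamma_j\|_2^2$ used by Dai et al. (2025) also has optimal order $q^2\Psi/n$. Otherwise the energies can be harder to estimate than the couplings.

**Proposition 3.4.** *Let $s\ge K$, $g=\min(s_g,\lfloor s/K\rfloor)$ and $n\ge Cq^2s_g^2L$. Every estimator $\tilde\theta_{j1}$ satisfies*
$$\sup_{\mathcal P(s,s_g)}P\Big\{(\tilde\theta_{j1}-\theta_{j1})^2\ge c\frac{q^2g^2}{n}\log\Big(1+\frac d{g^2}\Big)\Big\}\ge\frac18.$$

Since $\Phi_j\lesssim sL$, this matches Corollary 3.3 when $K^2\le s\le Ks_g$ and $d\ge g^{2+\epsilon}$ for a fixed $\epsilon>0$. For the Ising model the rate is then $s^2\log d/n$. This does not conflict with (1), because $c_\lambda$ need not be a constant even for fixed $K$. Under the uniform distribution, testing $\Sigma$ on the centered number of mutated sites gives $c_\lambda\le1/\{q^2+(d-1)K\}$.

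## 4 Conclusions with Discussion

In the wild-type gauge, the double sparse Potts model has noise level $q^2/n$, and the value of group sparsity falls in two steps, at $s\approx K$ and $s\approx K^2$.

*Limitations.* The constants grow exponentially in $C_0$, which is assumed known. Models whose fields are bounded only on typical sequences are not covered. The results are theoretical, and they do not determine the risk of the sparse group Lasso itself.

*Future directions.* Three gaps remain: the logarithmic factor for $K^2/2<s<K^2$, the exact rate for $n$ between $q^2L$ and $q^2s_g^2L$, and the rate for $\theta_j$ in general.

## Supplementary Material

### A. Analysis of the pair tables

In Sections A and B we assume $n\ge q^2L$, so that $u\le L\le n/q^2$. Assumption 1 and (2) give $Z_j\asymp q$, $Z_{jr}\asymp q^2$ and
$$qP(X_j=k\mid X_{-j})\in[e^{-2C_0},e^{2C_0}],\qquad q^2P(X_j=k,X_r=l\mid X_{-jr})\in[e^{-4C_0},e^{4C_0}].\tag{10}$$
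The oscillation of an additive function is the sum of the oscillations of its terms. As $\gamma_{jr}(k,0)=0$, it follows that
$$\sum_{r\ne j}\max_l|\gamma_{jr}(k,l)|\le2C_0\quad\text{for all }j,k.\tag{11}$$

Besides Bernstein's inequality, we use three standard tools.

* **Talagrand's inequality** (Bousquet, 2002). Let $U=\sup_f|(\mathbb P_1-\mathbb E)f|$ over a separable class with $|f|\le M$ and $\mathrm{Var}f\le v$. With probability at least $1-e^{-x}$, $U\le2\mathbb EU+C\sqrt{vx/n}+CMx/n$.
* **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\varepsilon_i$ and 1-Lipschitz functions $\varphi_i$ vanishing at $0$, $\mathbb E\sup_t|\sum\varepsilon_i\varphi_i(t_i)|\le2\mathbb E\sup_t|\sum\varepsilon_it_i|$.
* **Negative association** (Joag-Dev and Proschan, 1983). This property is preserved by independent unions and by increasing functions of disjoint subfamilies. It implies $\mathbb E\prod f_i(\xi_i)\le\prod\mathbb Ef_i(\xi_i)$ for nonnegative $f_i$ that are all increasing or all decreasing.

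For $v:[K]_0\to\mathbb R$, write $\|v\|_\circ^2=q^{-1}\sum_av(a)^2$. The first lemma replaces the eigenvalue condition. Related bounds appear in Dagan et al. (2021) for Ising models and in Vuffray et al. (2020), where a factor equal to the chromatic number is lost.

**Lemma A1.** *If $\sum_ah_r(a)=0$ for every $r$, then $\sum_r\|h_r\|_\circ^2\lesssim\mathrm{Var}\{\sum_rh_r(X_r)\}$.*

*Proof.* Let $h=\sum_rh_r(X_r)$, $g_r=h_r(X_r)e^{-\zeta_{rX_r}(X)}$ and $g=\sum_rg_r$. By (2), $\mathbb E(g_r\mid X_{-r})=0$. Hence
$$\mathrm{Cov}(g,h)=\sum_r\mathbb E\{g_rh_r(X_r)\}=\sum_rq\|h_r\|_\circ^2\,\mathbb EZ_r^{-1}\gtrsim\sum_r\|h_r\|_\circ^2.$$
Also $\mathbb Eg_r^2\lesssim\|h_r\|_\circ^2$. For $r\ne r'$, (2) and the centering give
$$\mathbb E(g_rg_{r'}\mid X_{-rr'})=Z_{rr'}^{-1}\sum_{a,a'}h_r(a)h_{r'}(a')\{e^{-\gamma_{rr'}(a,a')}-1\}.$$
Its absolute value is at most $Cq^{-2}\sum_{a,a'}\{h_r(a)^2+h_{r'}(a')^2\}|\gamma_{rr'}(a,a')|$. Summing with (11) yields $\mathbb Eg^2\lesssim\sum_r\|h_r\|_\circ^2$. Now apply Cauchy–Schwarz to $\mathrm{Cov}(g,h)$. ∎

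Let $\|\cdot\|$ denote the $L_2$ norm under the law of $X$.

**Lemma A2.** *There is an event $\mathcal E_1$, determined by the first subsample and of probability at least $1-(dqn)^{-10}$, on which $\max_{j,k}\|\hat\zeta_{jk}-\zeta_{jk}\|^2\lesssim\tau b$.*

*Proof.* Fix $j$ and $k\ge1$. Write $\zeta=\zeta_{jk}$ and $I=\mathbf 1\{X_j\in\{0,k\}\}$. Given $X_{-j}$ and $I=1$, the event $X_j=k$ has log odds $\zeta(X)$. The logistic loss is 1-Lipschitz and is strongly convex on $[-C_0,C_0]$. So (10) gives, for $f\in\mathcal F_j$,
$$\mathbb E(\varrho_f-\varrho_\zeta)\gtrsim\|f-\zeta\|^2/q,\qquad\mathbb E(\varrho_f-\varrho_\zeta)^2\lesssim\|f-\zeta\|^2/q.\tag{12}$$
Let $U$ be the supremum of $|(\mathbb P_1-\mathbb E)(\varrho_f-\varrho_\zeta)|$ over $f\in\mathcal F_j$ with $\|f-\zeta\|\le\epsilon$. For such $f$, write $f-\zeta=h_0+\sum_rh_r$ with $\sum_ah_r(a)=0$. Boundedness, the oscillation identity and Lemma A1 give, in that order,
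$$|h_0|\le2C_0,\qquad\sum_r\|h_r\|_\circ\le4C_0,\qquad\sum_r\|h_r\|_\circ^2\lesssim\epsilon^2.$$
Put $V_r=\sup_{\|v\|_\circ\le1}|\mathbb P_1\{\varepsilon Iv(X_r)\}|$. By symmetrization, contraction and Cauchy–Schwarz, for every $a>0$,
$$\mathbb EU\lesssim n^{-1/2}+\mathbb E\sup_f\sum_r\|h_r\|_\circ V_r\lesssim n^{-1/2}+a+\epsilon\Big\{\sum_r\mathbb E(V_r-a)_+^2\Big\}^{1/2}.$$

We have $\mathbb EV_r^2=3qP(I=1)/n\lesssim1/n$. The functions defining $V_r$ are bounded by $\sqrt q$ and have variance at most $C/q$. Talagrand's inequality with $x=u+y$, together with $u\le n/q^2$ and $q^2\le n$, gives
$$P\{V_r>Cb/\sqrt n+Cy/\sqrt{qn}\}\le e^{-u-y},\qquad y\ge0.$$
For $a=Cb/\sqrt n$, it follows that $\mathbb E(V_r-a)_+^2\lesssim e^{-u}/(qn)$. Since $de^{-u}\le\sqrt n$, we obtain $q\mathbb EU\lesssim\tau b+\epsilon\sqrt\tau$.

Next apply Talagrand's inequality to $U$, using (12) and $x=33\sqrt n\,b$. With probability at least $1-e^{-x}$,
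$$qU\lesssim\tau b+\epsilon\sqrt{\tau b}.$$
Suppose $\|\hat\zeta_{jk}-\zeta\|>\epsilon$. By convexity, some $f$ on the segment between them has $\|f-\zeta\|=\epsilon$ and $\mathbb P_1(\varrho_f-\varrho_\zeta)\le0$. Then (12) gives $\epsilon^2\lesssim qU$, which is impossible when $\epsilon^2$ is a large multiple of $\tau b$. Finally, $\log(dqn)\le u+2\log n\le3\sqrt n\,b$, so a union bound over $(j,k)$ completes the proof. ∎

**Lemma A3.** *Condition on a first subsample in $\mathcal E_1$. Then $Y_{jr}=\gamma_{jr}+\mathcal G(\xi_{jr}+B_{jr})$, where $\|B_{jr}\|_\infty\lesssim\tau b$ and*
$$\mathbb E\exp\{c\|(\xi_{jr})_S\|_2^2/\tau^2\}\le2^{|S|}\quad\text{for every set $S$ of cells.}\tag{13}$$
*The event $\mathcal E_2$ that $\xi_{jr}+B_{jr}\in\mathcal W$ for all pairs has conditional probability at least $1-(dq)^{-10}$.*

*Proof.* Fix the pair and drop its subscripts.

*Bias.* Put $\delta_k=(\hat\zeta_{jk}-\zeta_{jk})(X^{jr})$ and $\delta'_l=(\hat\zeta_{rl}-\zeta_{rl})(X^{jr})$. Let $\mathbb Q$ be the law of $X_{-jr}$ given $X_j=X_r=0$. By (2),
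$$\mathbb EN(k,l)=P(X_j=X_r=0)\,e^{\gamma(k,l)}\,\mathbb E_{\mathbb Q}e^{-\delta_k-\delta'_l}.$$
So $\log(q^2\mathbb EN)$ equals $\gamma+B$ up to row and column effects, where
$$B(k,l)=\log\frac{\mathbb E_{\mathbb Q}e^{-\delta_k-\delta'_l}}{\mathbb E_{\mathbb Q}e^{-\delta_k}\,\mathbb E_{\mathbb Q}e^{-\delta'_l}}.$$
The $\delta$'s are bounded by $2C_0$. By (10), $\mathbb Q$ has a bounded density with respect to the law of $X_{-jr}$. Therefore
$$|B(k,l)|\lesssim|\mathrm{Cov}_{\mathbb Q}(e^{-\delta_k},e^{-\delta'_l})|\lesssim(\mathrm{Var}\,\delta_k\;\mathrm{Var}\,\delta'_l)^{1/2}.$$
Decompose $h=\hat\zeta_{jk}-\zeta_{jk}$ as in Lemma A2. Then $\delta_k=h(X)-h_r(X_r)+h_r(0)$, so Lemmas A1 and A2 give $\mathrm{Var}\,\delta_k\lesssim\|h\|^2\lesssim\tau b$. The same holds for $\delta'_l$.

*Noise.* Set $\xi=T-\log(q^2\mathbb EN)$. By (10), each entry of $q^2\mathbb EN$ lies in $[e^{-6C_0},e^{6C_0}]$. Hence, entrywise,
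$$|\xi|\le\min\{12C_0,\ Cq^2|N-\mathbb EN|\}.$$
The summands of $N(k,l)$ are bounded and have variance at most $C/q^2$. Bernstein's inequality gives $P\{|\xi(k,l)|>y\}\le2e^{-cy^2/\tau^2}$ for $y\le12C_0$, and thus for all $y$. This proves (13) for single cells.

One sequence contributes to $N$ a nonnegative array with only one nonzero cell. Such an array is negatively associated: increasing functions of disjoint sets of cells, normalized to vanish at zero, are nonnegative and have product zero. So the entries of $\xi$ are negatively associated. Apply the product inequality to their positive and negative parts separately, and combine the two by Cauchy–Schwarz. This gives (13) with $c$ halved.

*Union bound.* By (13), $\|\xi_S\|_2^2\lesssim\tau^2(|S|+x)$ with probability at least $1-e^{-x}$. For the at most $q^{2i}$ sets of size $i\le q$, take $x=2i\log q+14L$. For the at most $2q(eq/i)^i$ such sets within a row or column, take $x=i\log(eq/i)+14L$. Summed over $i$ and all pairs, the failure probability is at most $(dq)^{-10}$. Since $\|B_S\|_2^2\lesssim\tau^2ib^2\le\tau^2(i+L)$, (5) and (6) hold for large $A$. ∎

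### B. Proofs of the upper bounds

The key step bounds the size of a sparse matrix that noise can imitate.

**Lemma B1.** *Let $\Delta=\mathcal GW$ with $W\in2\mathcal W$, and let $1\le m\le K^2$.*

*(a) If $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$ for some set $S$ of $m$ cells, then*
$$\|\Delta\|_2^2\lesssim\tau^2\{m\log(eq^2/m)+\kappa(m)L\}.$$

*(b) If $\|\Delta\|_0=m$ and $t=(q^2-m)/q$, then*
$$\|\Delta\|_2^2\lesssim\tau^2\{m\log(eq^2/m)+qL+m\log(eq/t)+mL/t\}.$$

*(c) If $\|\Delta\|_0=m<q$, then*
$$\|\Delta\|_2^2\lesssim\tau^2\{m\log(eq)+L+mL/(q-m)\}.$$

*Proof.* Rescale so that $\tau=1$. Write $\Delta=\widetilde W+w$, where $w=W(0,0)$ and $\widetilde W(k,l)=W(k,l)-W(k,0)-W(0,l)$. We first show that, for every set $S$ of $i\ge1$ cells,
$$\|\widetilde W_S\|_2^2\lesssim\phi(i):=i\log(eq^2/i)+qL.\tag{14}$$
Summing (6) over rows and using concavity of $x\log(eq/x)$ gives $\|W_S\|_2^2\lesssim\phi(i)$. Each row meets $S$ at most $q$ times. So $\sum_{(k,l)\in S}W(k,0)^2$ is at most $q$ times the sum of the $\lceil i/q\rceil$ largest squares in column $0$. By (6) this is $\lesssim\phi(i)$, where for $i<q$ we use $\log(eq)\le2L$. Row $0$ is treated in the same way, which proves (14).

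(a) We may take $S$ to hold the $m$ largest entries of $|\Delta|$. Put $z=\|\Delta_S\|_2/\sqrt m$. Entries outside $S$ have absolute value at most $z$, so
$$\|\Delta\|_1\le2mz,\qquad\|\Delta\|_2^2\le2mz^2.$$

If $m>q^2/4$, it suffices to note that (5) gives $\|\Delta\|_\infty^2\lesssim L$.

If $q/12<m\le q^2/4$, average $\Delta=\widetilde W+w$ over all cells. By (14),
$$|w|\le2mz/q^2+C\sqrt{\phi(q^2)}/q\le z/2+C\sqrt{1+L/q}.$$
Thus $\sqrt m\,z\le\|\widetilde W_S\|_2+\sqrt m\,|w|\le\sqrt m\,z/2+C\sqrt{\phi(m)}$, and $mz^2\lesssim\phi(m)$.

If $m\le q/12$, note that $\Delta-W$ consists of row and column effects. Each of its entries therefore equals its row mean plus its column mean minus its grand mean. In absolute value, each such mean of $\Delta$ is at most $\|\Delta\|_1/q\le z/6$. By (6), each such mean of $W$ is at most $C\sqrt{1+L/q}$. Hence
$$\sqrt m\,z\le\|W_S\|_2+\sqrt m\,z/2+C\sqrt{m+L}.$$
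Now (5) gives $mz^2\lesssim m\log(eq)+L$, and $\log(eq)\le\log(eq^2/m)$.

(b) On the $tq$ cells where $\Delta$ vanishes, $\widetilde W=-w$. So (14) gives $w^2\lesssim\phi(tq)/(tq)=\log(eq/t)+L/t$. Applying (14) on the support gives $\|\Delta\|_2^2\lesssim\phi(m)+mw^2$.

(c) At least $q-m$ rows $k'$ and $q-m$ columns $l'$ of $\Delta$ vanish. For these,
$$\Delta(k,l)=W(k,l)-W(k,l')-W(k',l)+W(k',l').$$
Average over $k'$ and $l'$. By (6), each of the last three averages has square $\lesssim\log(eq)+L/(q-m)$. Sum the squares over the support, using (5) for the first term. ∎

We also need two elementary inequalities. Put $\mu=\min(s,Ks_g)$. The function $x\log(eK^2s_g/x)$ is concave and increasing on $(0,K^2s_g]$. So, on $\mathcal P(s,s_g)$,
$$\sum_{r:\,m_{jr}>0}m_{jr}\log(eq^2/m_{jr})\lesssim H,\qquad\mu\log q\le H.\tag{15}$$
If $s\le K^2$, then $s_g\le q^2$, and hence
$$L\le D+3\log q.\tag{16}$$

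**Proof of Theorem 3.2.** On $\mathcal E_1\cap\mathcal E_2$, the true block $\gamma_{jr}$ is feasible in (7). Thus $\|\hat\gamma_{jr}\|_1\le\|\gamma_{jr}\|_1$, and zero blocks are estimated by zero. For a nonzero block with support $S$, the error $\Delta=\hat\gamma_{jr}-\gamma_{jr}$ lies in $\mathcal G(2\mathcal W)$ and satisfies $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$. Summing Lemma B1(a) over blocks gives the $\ell_2$ bound. The inequality $\|\Delta\|_1\le2\|\Delta_S\|_1$ and Cauchy–Schwarz give the $\ell_1$ bound.

The sum of $\kappa(m_{jr})$ over nonzero blocks is at most $s_g$ if $s\le q/12$, and at most $12\mu$ if $s\le q^2/4$. With (15) and (16), this gives $\Phi_j\lesssim\Psi$ on the first two ranges. In general $\kappa(m)\le12m$, so $\Phi_j\lesssim sL$. On the third range, $\Psi\ge s\log(dK^2/s)\gtrsim\epsilon sL$. ∎

**Proof of Theorem 3.1(i).** Let $\eta$ denote an entry of $Y_{jr}-\gamma_{jr}$. Conditionally on a first subsample in $\mathcal E_1$, Lemma A3 gives, for large $A'$,
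$$\mathbb E(|\eta|-\lambda)_+^p\lesssim\tau^pe^{-\ell},\qquad\mathbb E\eta^4\lesssim\tau^4L^2.\tag{17}$$

*Exceptional events.* We have $\lambda\lesssim\tau\sqrt L$. Also $\hat\gamma_{jr}=0$ implies $Y_{jr}\in\mathcal G(\mathcal W)$, and so $\|Y_{jr}\|_\infty\lesssim\tau\sqrt L$. Each entry of $\check\gamma_j-\gamma_j$ is therefore bounded by $|\eta|+C\tau\sqrt L$, which never exceeds a constant. The complement of $\mathcal E_1$ contributes at most $CdK^2(dqn)^{-10}\lesssim\tau^p$ to the risk. By Cauchy–Schwarz and (17), $\mathcal E_1\setminus\mathcal E_2$ contributes at most $CdK^2\tau^pL(dq)^{-5}\lesssim\tau^p$.

*Main event.* For real $\gamma$ and $\eta$,
$$|\mathrm S_\lambda(\gamma+\eta)-\gamma|\le\min(|\gamma|,2\lambda)+(|\eta|-\lambda)_+.$$
Indeed, for $|\eta|\le\lambda$ the thresholded value lies between $0$ and $\gamma$ and within $2\lambda$ of $\gamma$, and $\mathrm S_\lambda$ is 1-Lipschitz.

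If $s<K^2$, then on $\mathcal E_1\cap\mathcal E_2$ only the at most $K^2s_g$ entries of the nonzero blocks incur error. Otherwise there are at most $K^2d$ entries. In both cases (17) shows that the terms $(|\eta|-\lambda)_+$ contribute at most $Cs\tau^p$.

The remaining error is supported on at most $s$ entries. As $\Psi^+\ge s$, Cauchy–Schwarz reduces the claim to showing $G+G'\lesssim\tau^2\Psi^+$ on this event, where
$$G=\sum_{r,k,l}\min\{\gamma_{jr}(k,l)^2,4\lambda^2\},\qquad G'=\mathbf 1\{s<K^2\}\sum_{r:\,\hat\gamma_{jr}=0}\|\gamma_{jr}\|_2^2.$$
By (11), $\|\gamma_j\|_1\le2C_0K^2$. Hence
$$G\lesssim\tau^2s\ell+\min(\tau^2sb^2,\ \tau bK^2),\qquad s\ell\le\Psi.\tag{18}$$

*Case $s\ge K^2$.* If $s\le K^2\sqrt n$, then $b^2\le1+u\le\ell$. Otherwise $\sqrt n<s/K^2<d$, and monotonicity of $x\log(ed/x)$ gives
$$\tau bK^2\le\tau^2K^2\sqrt n\log(ed/\sqrt n)\le\tau^2s\ell.$$
Either way, (18) gives the claim.

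*Case $s<K^2$.* Put $t=(q^2-s)/q\in[1,q]$. We first check that $\nu\log q\lesssim\Psi^+$. For $s<K$, this follows from $\nu\le2\mu$ and (15). For $s\ge K$, it follows from $\nu=\mu+s/t$, (15) and $(\log q)/t\le\log(eq/t)$. By (16), therefore, $\nu L\lesssim\Psi^+$. Since $sb^2\le s+sL/q\le s+\nu L$, (18) gives the required bound on $G$.

If $\hat\gamma_{jr}=0$, then $\gamma_{jr}\in\mathcal G(2\mathcal W)$. For $s<K$, Lemma B1(c) and (15) give $G'\lesssim\tau^2(H+\nu L)$. For $s\ge K$, use part (c) on blocks with $m_{jr}\le q/2$. Use part (b) on the other blocks, of which there are at most $\min(s_g,2s/q)$. Since $(q^2-m_{jr})/q\ge t$,
$$G'\lesssim\tau^2\{H+\mu L+s\log(eq/t)+sL/t\}\lesssim\tau^2\Psi^+.\qquad∎$$

**Proof of Corollary 3.3.** Condition on the first two subsamples, in $\mathcal E_1\cap\mathcal E_2$. Let $\psi_k=\sum_r\gamma_{jr}(k,X_r)$, so that $|\psi_k|\le2C_0$, and define $\hat\psi_k$ in the same way from $\hat\gamma_j$. By (2),
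$$\mathbb EM_{jk}=e^{\theta_{jk}}\,\mathbb E\{Z_j^{-1}e^{\psi_k-\mathrm{cl}_{2C_0}\hat\psi_k}\},\qquad\mathbb EM_{j0}=\mathbb EZ_j^{-1}.$$
The exponent inside the expectation is bounded in absolute value by $\min(4C_0,|\psi_k-\hat\psi_k|)$. With $\rho_k=\sum_{r,l}|(\hat\gamma_{jr}-\gamma_{jr})(k,l)|$, (10) gives
$$|\log(\mathbb EM_{jk}/\mathbb EM_{j0})-\theta_{jk}|\lesssim\mathbb E|\psi_k-\hat\psi_k|\lesssim\rho_k/q.$$

Moreover $q\mathbb EM_{jk}\in[e^{-4C_0},e^{4C_0}]$. By Bernstein's inequality, $q|M_{jk}-\mathbb EM_{jk}|\lesssim\sqrt{qL/n}$ for all $j,k$ with probability at least $1-(dq)^{-10}$. Then $\|\hat\theta_j-\theta_j\|_2^2\lesssim\tau^2L+\|\rho\|_2^2/q^2$.

By Theorem 3.2, each $\rho_k$ has at most $Ks_g$ nonzero terms, and $\|\rho\|_1^2\le4s\|\hat\gamma_j-\gamma_j\|_2^2$. So $\|\rho\|_2^2\le4\mu\|\hat\gamma_j-\gamma_j\|_2^2\lesssim\mu\tau^2\Phi_j$. ∎

### C. Proofs of the lower bounds

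Given $q\times q$ matrices $(W_r)_{r\ne j}$ with entries in $[-1,1]$, let $X_j$ be uniform. Given $X_j=k$, let the other sites be independent with
$$P(X_r=l\mid X_j=k)=q^{-1}e^{W_r(k,l)-\Lambda_r(k)},\qquad\Lambda_r(k)=\log\Big\{q^{-1}\sum_le^{W_r(k,l)}\Big\}.$$
This is a Potts model on a star, with $\gamma_{jr}=\mathcal GW_r$ and
$$\zeta_{jk}(x)=\sum_r\{W_r(k,x_r)-\Lambda_r(k)-W_r(0,x_r)+\Lambda_r(0)\}.\tag{19}$$
The fields at the other sites are $\zeta_{rl}(x)=W_r(x_j,l)-W_r(x_j,0)$. So Assumption 1 holds if $4\sum_r\|W_r\|_\infty\le C_0$.

Let $\pi_w\propto e^w$ on $[K]_0$, with $\|w\|_\infty\le1$. Its Kullback–Leibler divergence from the uniform law is $\int_0^1y\,\mathrm{Var}_{\pi_{yw}}(w)\,dy\le4\|w\|_\circ^2$. Hence the $n$-sample divergence of the star model from the same model with $W_r$ replaced by zero is at most
$$4\|W_r\|_2^2/\tau^2.\tag{20}$$

**Proof of Theorem 3.1(ii).**

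*A general construction.* Take integers $g\le s_g$ and $m$ with $s/2\le gm\le s$. From the sites other than $j$, form $g$ disjoint batches of size $M=\lfloor(d-1)/g\rfloor\ge d/(4g)$. Suppose each batch has $N\ge2$ alternatives with these properties:

* Each alternative sets $W_r=aV$ at one site of the batch and $W_r=0$ at its other sites. Here $V$ has entries in $\{0,\pm1\}$, with $\|V\|_2^2=v$ and $\|\mathcal GV\|_0=m$.
* The couplings of any two alternatives differ by at least $a$ in at least $m/8$ entries.

Set $a^2=\tau^2\log N/(40v)$. In the designs below, $\log N/v\lesssim L$. The sample size condition then gives $4ga\le\min(C_0,1)$, so all these models lie in $\mathcal P(s,s_g)$.

Draw the alternatives independently and uniformly. Decode each batch by the alternative nearest to $\tilde\gamma_j$ in $\ell_p$. Conditionally on the alternatives in the other batches, (20) bounds the divergence of each candidate from a common law by $(\log N)/10$. The decoding error probability is therefore at least $1/4$, by Fano's inequality for $N\ge3$ and by Pinsker's inequality for $N=2$.

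It follows that, with probability at least $1/8$, at least $g/8$ batches are decoded wrongly. Each of them costs at least $2^{-p}ma^p/8$, so on that event
$$\|\tilde\gamma_j-\gamma_j\|_p^p\gtrsim sa^p\asymp s^{1-p/2}\Big(\tau^2\,\frac{s\log N}{v}\Big)^{p/2}.$$
It remains to find, for each of the at most three summands of $\Psi$, a design in which $s\log N/v$ is at least a constant times that summand.

*The term $H$.* Take $g=s_g$, $m=v=\lfloor s/s_g\rfloor$ and one fixed site per batch. Choose $m$ disjoint sets of $\lfloor K^2/m\rfloor$ cells in $\{1,\dots,K\}^2$. Let $V$ have one entry $\pm1$ in each set and zeros elsewhere, so that $\mathcal GV=V$.

These matrices are words of length $m$ over $Q=2\lfloor K^2/m\rfloor$ symbols. A Hamming ball of radius $m/8$ contains at most $2^{0.55m}Q^{m/8}\le Q^{3m/4}$ words. Greedy packing thus gives $N\ge Q^{m/4}$ words at mutual distance at least $m/8$. Then $s\log N/v\gtrsim s\log Q\gtrsim H$.

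*The term $\nu D$.* For $1\le\alpha\le K$, let $e_\alpha$ be whichever of $\mathbf 1_{\{1,\dots,\alpha\}}$ and $\mathbf 1_{\{1,\dots,\alpha\}}-\mathbf 1$ has fewer nonzero entries. For $V=e_\alpha e_\beta^{\mathrm T}$, the matrix $\mathcal GV$ is the indicator of an $\alpha\times\beta$ rectangle, and
$$m=\alpha\beta,\qquad v=\min(\alpha,q-\alpha)\min(\beta,q-\beta).$$
Let an alternative choose a site of the batch and a sign for $V$. Then $N=2M$ and $\log N\gtrsim D$. The following choices all satisfy $g\le s_g$, $\alpha,\beta\le K$ and $s/2\le g\alpha\beta\le s$.

| Range | $g$ | $\alpha$ | $\beta$ | Lower bound on $s/v$ |
|---|---|---|---|---|
| $s<K$ | $s_g$ | $1$ | $\lfloor s/s_g\rfloor$ | $s_g$ |
| $s<K$ | $1$ | $1$ | $s$ | $s/(q-s)$ |
| $K\le s<K^2$ | $\min(s_g,\lfloor s/K\rfloor)$ | $\lfloor s/(gK)\rfloor$ | $K$ | $\min(s,Ks_g)/2$ |
| $K\le s<K^2$ | $1$ | $\lfloor s/K\rfloor$ | $K$ | $qs/\{2(q^2-s)\}$ |
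| $s\ge K^2$ | $\lfloor s/K^2\rfloor$ | $K$ | $K$ | $s$ |

The fourth row uses $v\le q-\lfloor s/K\rfloor\le(q^2-s)/q+1\le2(q^2-s)/q$. These rows cover every summand of $\nu$. ∎

**Proof of Proposition 3.4.** We use the mixture argument for sparse linear functionals (Collier et al., 2017). Form $g$ batches of size $M$ as above, and choose one site uniformly from each. At these sites let $W_r$ equal $a$ in cell $(1,0)$ and zero elsewhere, with $a^2=\tau^2\log(1+M/g)/6$. Set all other $W_r$ to zero.

Again $4ga\le\min(C_0,1)$. Each active block has $K$ nonzero couplings, so the models lie in $\mathcal P(s,s_g)$. By (19), all of them have
$$\theta_{j1}=g\big[a-\log\{1+(e^a-1)/q\}\big]\ge ga/3,$$
whereas the uniform model has $\theta_{j1}=0$.

Given $X_j=1$, the law of an active site has chi-square divergence $x\le3a^2/q$ from the uniform law. Suppose two independent draws share $J$ sites. Under the uniform model, the product of their one-sample likelihood ratios has mean
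$$1+\{(1+x)^J-1\}/q\le e^{6a^2J/q^2},$$
because $Jx\le1$. Since $J\sim\mathrm{Bin}(g,1/M)$, the $n$-sample mixture satisfies
$$1+\chi^2\le\mathbb E(1+M/g)^J=(1+1/g)^g\le e.$$
Its total variation distance from the uniform model is at most $\sqrt{e-1}/2<3/4$. Every estimator therefore errs by at least $ga/6$, with probability at least $1/8$, under the uniform model or one of the models in the mixture. The bound $M\ge d/(4g)$ completes the proof. ∎
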